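# CLOSED ATTAINABLE SUBSPACES OF FUNCTIONAL DIFFERENTIAL SYSTEMS WITH LAGS IN THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which lengths of the target interval the attainable subspace $\mathcal A\subset W^{1,p}$, $1<p<\infty$, of a linear system with lagged controls is closed. Suppose that the lags have constant coefficients and that the target interval begins sufficiently late. The lags, commensurable or not, then determine at most $n$ critical lengths, where $n$ is the state dimension. Below the smallest one, $\mathcal A$ is closed and has finite codimension. For time-invariant retarded systems, closedness is characterized at every noncritical length. It does not depend on $p$ and can change only at a critical length. At a critical length no semialgebraic test exists: in an example with three states, one input and $p=2$, closedness fails exactly on a Cantor set of gains. For Fredholm systems without control lags we give a necessary and sufficient condition, which confirms a conjecture of Banks, Jacobs and Langenhop.

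**Introduction.** Consider the Fredholm system

$$\dot x(t)=A(t)x+\sum_{i=1}^kB_i(t)u(t-h_i)+\int_{t_0}^{t_1}B_0(t,s)u(s)\,ds,\qquad t\in[t_0,t_1],\tag{1}$$

with $x(t)\in\mathbb R^n$, $x=0$ up to time $t_0$, and $u\in L_p([t_0,t_1],\mathbb R^r)$. It is to be steered to a prescribed function on $I=[b,t_1]$, where $t_0\le b<t_1$. Colonius and Hinrichsen [5, Thm. 3.1] proved a necessary and sufficient maximum principle for such problems. Their central assumption is that

$$\mathcal A=\{x|_I:\ (x,u)\text{ solves (1) for some }u\}$$

is closed in $W^{1,p}(I)$. If it is not, multipliers fail to exist for some cost functional [12].

When this assumption is examined in [5, § 4], the lags in the control are set aside. We put them back and ask:

*For which lengths $\ell=t_1-b$ of the target interval is $\mathcal A$ closed?*

The length matters because the lagged inputs satisfy linear difference relations, and a relation constrains the target only if it fits into $I$.

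In § 1 we show that the lag term of (1) must itself have closed range. In § 2 we define the critical lengths and compute their partial sums. In § 3 we decide, for constant $B_i$ and noncritical $\ell$, when the lag term has closed range. The main result is Theorem 4.1, which characterizes closedness of $\mathcal A$ for time-invariant systems with maximal lag $h$, when $\ell$ is noncritical and $b-t_0>nh$. We obtain no comparable criterion at the critical lengths, and § 5 shows what can happen there. Earlier work is discussed after the results to which it relates.

**Notation and terminology.** Throughout, $1<p<\infty$ and $p^{-1}+q^{-1}=1$. As in [5], the $B_i$ are bounded and measurable, and $A(t)x=\int_{t_0}^{t_1}\eta(t,s)\dot x(s)\,ds$ with $\|\eta(t,\cdot)\|_{L_q}$ bounded. The integral operator $\tilde A$ with kernel $\eta$ is compact on $L_p$, and $\mathrm{Id}-\tilde A$ is assumed injective.

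All spaces are complexified, which does not affect closedness. Functions are extended by zero unless stated otherwise. Convolution of measures is written as a product, and $\hat w(s)=\int e^{-st}dw(t)$. We write $\operatorname{ord}w$ for the minimum of the support of $w$, and $\operatorname{len}w$, the *length* of $w$, for its diameter.

We use two standard facts (cf. [11, Chap. IV]). Perturbations of finite rank preserve closedness of the range. A range of finite codimension is closed, and finite codimension is preserved by compact perturbations.

## 1. Reduction to the lag operator

Define operators from $L_p[t_0,t_1]$ to $L_p(I)$ by

$$Su=\dot x|_I,\qquad (\mathcal Bu)(t)=\sum_{i=1}^kB_i(t)u(t-h_i).$$

Since $(\mathrm{Id}-\tilde A)^{-1}-\mathrm{Id}$ is compact, $S=\mathcal B+K$ with $K$ compact. Since $u\mapsto x(b)$ has finite rank, $\mathcal A$ is closed iff $\operatorname{Im}S$ is closed.

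**THEOREM 1.1.** (i) *If $\mathcal A$ is closed, then $\operatorname{Im}\mathcal B$ is closed.*

(ii) *Let $P$ be a bounded projection onto $\operatorname{Im}\mathcal B$. Then $\mathcal A$ is closed iff $\{z\in\mathcal A:P\dot z=0\}$ has finite dimension.*

*Proof.* (i) Choose $\xi_j\to\infty$ with $e^{\mathrm i\xi_jh_i}\to1$ for all $i$, and put $S_j=e^{-\mathrm i\xi_jt}Se^{\mathrm i\xi_jt}$. Multiplication by $e^{\pm\mathrm i\xi_jt}$ tends weakly to zero and $K$ is compact. Hence $S_j\to\mathcal B$ and $S_j^*\to\mathcal B^*$ strongly.

Fix $u$. The open mapping theorem for $S$ gives a bounded sequence $u_j$ with $S_ju_j=S_ju$ and $\|u_j\|\le C\|S_ju\|$, where $C$ depends only on $S$. Let $u'$ be a weak limit point. Passing to the limit in $\langle S_j^*\psi,u_j\rangle=\langle\psi,S_ju\rangle$ gives $\mathcal Bu'=\mathcal Bu$. Moreover $\|u'\|\le C\|\mathcal Bu\|$, so $\operatorname{Im}\mathcal B$ is closed.

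(ii) The operator $PS=\mathcal B+PK$ is a compact perturbation of a surjection onto $\operatorname{Im}\mathcal B$, so it has closed range. Put $\mathcal N=\operatorname{Im}S\cap\operatorname{Ker}P$. This is the image of $\operatorname{Ker}PS$ under the compact operator $(\mathrm{Id}-P)K$. If $\operatorname{Im}S$ is closed, then $\mathcal N$ is closed and therefore finite dimensional.

Conversely, let $\dim\mathcal N<\infty$ and $Su_j\to f$. There is a convergent sequence $v_j\to v$ with $PSv_j=PSu_j$. Then $S(u_j-v_j)\in\mathcal N$. Hence $f-Sv\in\mathcal N$, and $f\in\operatorname{Im}S$. □

**COROLLARY 1.1.** *For $\dot x(t)=A(t)x+B(t)u(t)$, the space $\mathcal A$ is closed iff the following two conditions hold:*

(a) *the generalized inverse $B(t)^+$ is essentially bounded on $I$;*

(b) *the $z\in\mathcal A$ with $B(t)^*\dot z(t)=0$ a.e. form a finite dimensional space.*

*Proof.* Multiplication by $B(\cdot)$ has closed range iff (a) holds [13]. Take $P=B(\cdot)B(\cdot)^+$. □

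*Remark* 1.1. Condition (a) is hypothesis (H3) of [1], [5]. Its necessity was conjectured in [1, p. 619]. It was proved in [5, Prop. 4.2] under the assumption that the control can cancel the whole influence of the past on $I$. Conjugation by rapidly oscillating exponentials is a familiar device for convolution operators (cf. [3]).

## 2. Laws and critical lengths

From now on $B_1,\dots,B_k$ are constant, $0\le h_i\le h$, and $b-t_0\ge h$. Put $B=\sum B_i\delta_{h_i}$. Then $\operatorname{Im}\mathcal B$ consists of all $(B*u)|_I$ with $u\in L_p(\mathbb R)$.

Let $\Gamma$ be the group generated by the lags. If it is discrete, enlarge it to a finitely generated dense subgroup of $\mathbb R$. Fix a basis $\omega_1,\dots,\omega_\nu$ of $\Gamma$. The finitely supported measures on $\Gamma$ form a Laurent polynomial ring $R$, which has unique factorization. By geometric series, each element of its quotient field $\mathbb K$ is a measure with finitely many atoms in each half-line $(-\infty,t]$. The function $\operatorname{ord}$ is a valuation on $\mathbb K$.

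A *law* is a finitely supported row measure $w$ on $\mathbb R$ with $wB=0$. Splitting along the cosets of $\Gamma$ writes any law as a sum of translates of laws over $R$, none of greater length. Let $W_\ell\subset\mathbb K^{1\times n}$ be the $\mathbb K$-span of the laws over $R$ of length less than $\ell$. With $\rho=\operatorname{rank}_{\mathbb K}B$, the *critical lengths* are

$$\ell_j=\inf\{\ell>0:\dim W_\ell\ge j\},\qquad j=1,\dots,n-\rho .$$

Thus $\dim W_\ell=\#\{j:\ell_j<\ell\}$. We put $\ell_1=\infty$ if $\rho=n$. The components of $(0,\infty)\setminus\{\ell_j\}$ are called *regular intervals*. On each of them $W_\ell$ is constant.

Write $W=W_\ell$, $m=\dim W$ and $M=W\cap R^{1\times n}$. Let $Q$ be a matrix over $R$ whose rows are a basis of $W$, and let $Q_\kappa$ run through its $m\times m$ submatrices. If $d$ is the greatest common divisor of their determinants, then

$$\det Q_\kappa=d\,\pi_\kappa$$

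defines the *reduced Plücker vector* $\pi=(\pi_\kappa)$. Up to a factor $c\delta_\gamma$ it depends only on $W$. For $m=0$ we put $\pi=\delta_0$. If $\pi_\kappa\ne0$, Cramer's rule shows that the entries of

$$E_\kappa=\pi_\kappa Q_\kappa^{-1}Q$$

are $0$ or $\pm\pi_{\kappa'}$. Hence the rows of $E_\kappa$ lie in $M$.

**LEMMA 2.1.** *Let $Q$ be supported in $[0,\lambda]$. Choose $\kappa$ with $\operatorname{ord}\det Q_\kappa$ minimal, and let $U$ be the restriction of $Q_\kappa^{-1}$ to $(-\infty,0]$. Then $Q^-=UQ$ has rows in $M$, is supported in $[0,\lambda]$, and has an atom of rank $m$ at $0$. Every $w\in W$ equals $\alpha Q^-$ for a row $\alpha$ over $\mathbb K$ with $\operatorname{ord}\alpha=\operatorname{ord}w$.*

*Proof.* The matrix $U$ has entries in $R$, and $UQ$ is supported in $(-\infty,\lambda]$. By Cramer's rule, $Q_\kappa^{-1}Q$ has order $0$, and it contains an identity block. It differs from $UQ$ by $(Q_\kappa^{-1}-U)Q$, which has positive order. This gives the assertions on the support and the atom. The last assertion follows from the rank of that atom. □

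By reflection of time, there is also a matrix $Q^+$ with rows in $M$, supported in $[-\lambda,0]$, whose atom at $0$ has rank $m$.

We shall count dimensions on the sets $\Phi_N=\{\sum k_i\omega_i: |k_i|\le N\text{ for }i\ge2\}$. By equidistribution of the multiples of $\omega_2$ modulo $\omega_1$, there is $c_\Gamma>0$ such that every bounded interval $\Delta$ satisfies

$$\#(\Delta\cap\Phi_N)=(c_\Gamma|\Delta|+o(1))N^{\nu-1}.\tag{2.1}$$

**PROPOSITION 2.1.** *For every $\ell>0$ we have $\ell_1+\dots+\ell_m=\operatorname{len}\pi$.*

*Proof.* Let $m\ge1$ and $0<\varepsilon<\ell-\ell_m$. Choose the rows $w_j$ of $Q$ with $\operatorname{ord}w_j=0$ and $\lambda_j:=\operatorname{len}w_j<\ell_j+\varepsilon$. By the definition of the $\ell_j$, we have $0\le\sum(\lambda_j-\ell_j)\le m\varepsilon$. The support of $d\pi$ has convex hull $[D_-,\sum\lambda_j-D_+]$ with $D_\pm\ge0$. Thus

$$\sum\lambda_j-\operatorname{len}\pi=D_-+D_++\operatorname{len}d,$$

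and it suffices to show that each term on the right is $O(\varepsilon)$.

*Claim.* Let $w=\sum\alpha_jw_j\in M$ and let $\Delta$ be a bounded interval. Suppose that, for every nonzero $c\in R$ supported in $\Delta$, we have $\operatorname{ord}(cw)\ge0$, while some $c\alpha_j$ either lies outside $R$ or has negative order. Then $|\Delta|\le m\varepsilon$.

To prove this, fix large $L$ and $N_0$. Consider $cw+\sum c_jw_j$, with $c$ supported in $\Delta\cap\Phi_{N-N_0}$ and $c_j$ in $[0,L-\lambda_j]\cap\Phi_{N-N_0}$. These elements of $M$ are all distinct, and are supported in $[0,L]\cap\Phi_N$.

On the other hand, the elements of $M$ supported in $[0,\gamma]$ span at most $\#\{j\le m:\ell_j\le\gamma\}$ dimensions over $\mathbb K$. Their atoms at $\gamma$ span no more dimensions over $\mathbb C$, because rows with independent last atoms are independent. Summing over $\gamma\in[0,L]\cap\Phi_N$ and using (2.1), we get

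$$|\Delta|+\sum(L-\lambda_j)\le\sum(L-\ell_j).$$

This proves the claim.

In Lemma 2.1 we have $\operatorname{ord}\det Q_\kappa=D_-$, so some entry of $U$ has order at most $-D_-/m$. Apply the claim to the corresponding row of $Q^-$, with $\Delta=(0,D_-/m)$. It gives $D_-\le m^2\varepsilon$. By reflection, $D_+\le m^2\varepsilon$.

Next let $d'$ be the denominator, in lowest terms, of an entry of some $\pi_\kappa Q_\kappa^{-1}$. Nonzero multiples of $d'$ have length at least $\operatorname{len}d'$. Apply the claim to the corresponding row of $E_\kappa$, with $\Delta$ an open interval of length $\operatorname{len}d'$ far to the right. It gives $\operatorname{len}d'\le m\varepsilon$.

Let $d''$ be the product of all these denominators. Taking determinants, we find $d''\pi_\kappa^{m-1}/d\in R$ whenever $\pi_\kappa\neq0$. The $\pi_\kappa$ are coprime, so $d$ divides $d''$. Hence $\operatorname{len}d\le m^3\binom nm\varepsilon$. □

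*Remark* 2.1. If all lags are multiples of $\omega$, the $\ell_j/\omega$ are the left minimal indices of the polynomial matrix $B$, and the proposition is Forney's degree formula [8]. In general it shows that every critical length is a rational combination of the lags.

For large $\ell$, the vector $\pi$ is proportional, up to signs and order, to the maximal minors of $\rho$ independent columns of $B$. Therefore $\ell_1+\dots+\ell_{n-\rho}\le\rho h$.

The word "law" is borrowed from behavioral theory (cf. [10]). Counting dimensions on sets with negligible boundary is a standard method for amenable group rings (cf. [7]).

## 3. The range of the lag operator

In this section $\ell$ lies in a regular interval $\Lambda$. We first show that laws outside $W$ impose no restriction on $I$.

**PROPOSITION 3.1.** *Let $v\in R^{n\times1}$ satisfy $Wv=0$. Then there is a bounded linear operator $T$ with $(v*\varphi)|_I=\mathcal BT\varphi$ for all scalar $\varphi\in L_p(\mathbb R)$.*

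*Proof.* Choose $\varepsilon>0$ with $\ell+4\varepsilon\in\Lambda$, and put $J=I+[-2\varepsilon,2\varepsilon]$. We first show that every bounded open interval $\Delta\ne\emptyset$ supports a nonzero $c\in R$ such that

$$vc=By\ \text{ on }J\quad\text{for some }y\in R^{r\times1}.\tag{3.1}$$

Let $B$ and $v$ be supported in $\Phi_{N_0}$. Let $X$ be the finite dimensional space of $\mathbb C^n$-valued measures on $J\cap\Phi_N$. Let $Y\subset X$ consist of the $(By)|_J$ with $y$ supported in $\Phi_{N-N_0}$. The dual of $X$ consists of the rows $w$ supported in $(-J)\cap\Phi_N$, the pairing being the atom of the product at $0$.

If $w\in Y^\perp$, then $wB$ is supported in

$$([0,h]-J)\cap(\Phi_{N+N_0}\setminus\Phi_{N-N_0}).$$

By (2.1), the laws therefore have codimension $o(N^{\nu-1})$ in $Y^\perp$. These laws lie in $W$, since $|J|\in\Lambda$, and so they annihilate $v$. Consequently, for $c$ supported in $\Delta\cap\Phi_{N-N_0}$, the requirement $(vc)|_J\in Y$ amounts to $o(N^{\nu-1})$ linear conditions. By (2.1) it has a nonzero solution for large $N$. This proves (3.1).

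Call $\theta$ *good* if the required $T$ exists on $L_p[\theta,\infty)$. Large $\theta$ are good. Since $(v*\varphi)|_I$ depends only on a bounded part of $\varphi$, it suffices to show that every $\theta$ is good.

Suppose that the infimum $\theta_0$ of the good numbers is finite. Apply (3.1) with $\Delta=(\theta_0-\varepsilon,\theta_0+\varepsilon)$. After scaling, $c=\delta_\gamma(\delta_0-c')$, where $\gamma\in\Delta$ and $c'$ is supported in $[2\varepsilon',\infty)$ for some $0<\varepsilon'<\varepsilon$. Let $\varphi$ be supported in $[\theta_0-\varepsilon',\theta_0+\varepsilon']$. Then $\delta_{-\gamma}*\varphi$ is supported in $[-2\varepsilon,2\varepsilon]$, and (3.1) gives

$$v*\varphi=B*(y\delta_{-\gamma}*\varphi)+v*(c'*\varphi)\quad\text{on }I.$$

Here $c'*\varphi$ is supported in $[\theta_0+\varepsilon',\infty)$, and $\theta_0+\varepsilon'$ is good. Hence $\theta_0-\varepsilon'$ is good, a contradiction. □

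The decisive condition is the following.

**(C1)** $\ \inf\{|\hat\pi(s)|:|\operatorname{Re}s|\le\sigma\}>0$ for every $\sigma>0$.

Regard $\pi$ as a vector of Laurent polynomials in the variables $\delta_{\omega_i}$, and put

$$F(z,s)=\pi(z_1e^{-s\omega_1},\dots,z_\nu e^{-s\omega_\nu}).$$

By Kronecker's theorem, the functions $F(z,\cdot)$ with $z$ in the torus $\mathbb T^\nu$ are the locally uniform limits of vertical translates of $\hat\pi$. Thus (C1) says that $F$ has no zero on $\mathbb T^\nu\times\mathbb R$. For commensurable lags it always holds, since $\pi$ can then be formed over a principal ideal domain.

The next lemma is a two-sided variant of a theorem of Fueyo and Chitour [9, Thm. 4.2], and we follow their method.

**LEMMA 3.1.** *Under* (C1) *there are compactly supported measures $\beta_\kappa$ with $\sum\beta_\kappa\pi_\kappa=\delta_0$.*

*Proof.* Let $a$ be a nonzero component of $\pi$, translated to have order $0$. We may assume $L=\operatorname{len}a>0$. Geometric series give inverses $a_+$ and $a_-$ of $a$, supported in $[0,\infty)$ and $(-\infty,-L]$ respectively.

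Let $\mathcal M$ be the algebra of finite measures concentrated on bounded subsets of $\Gamma$. For $\varphi\in\mathcal M$, the measure

$$\varphi-a\big[(a_+\varphi)|_{(-\infty,0)}+(a_-\varphi)|_{[0,\infty)}\big]$$

is concentrated on $[0,L)$. It is the only such representative of $\varphi$ modulo $a\mathcal M$, as multiplication by $a_\pm$ shows. For $\varphi$ supported in a fixed bounded set, it depends boundedly on $\varphi$. Hence $\mathcal M/a\mathcal M$ is a commutative unital Banach algebra.

A character of this algebra is multiplicative on the $\delta_\gamma$, and bounded on them for bounded $\gamma$. Its modulus at $\delta_\gamma$ is therefore $e^{-\sigma\gamma}$ for some real $\sigma$. So its value on $\pi$ is $F(z,\sigma)\neq0$ for some $z\in\mathbb T^\nu$. By Gelfand theory, the $\pi_\kappa$ generate the unit ideal. □

For a law $w$, put $I_w=\{t:t-\operatorname{supp}w\subset I\}$. Every $f\in\operatorname{Im}\mathcal B$ satisfies $w*f=0$ on $I_w$.

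**THEOREM 3.1.** *Let $\ell$ lie in the regular interval $\Lambda$. Then $\operatorname{Im}\mathcal B$ is closed iff* (C1) *holds. In that case, for each $\lambda\in\Lambda$ with $\lambda\le\ell$, there are a bounded linear operator $H$ and a finite set $\mathcal W$ of laws of length less than $\lambda$ such that*

$$\|f-\mathcal BHf\|_{L_p(I)}\le \mathrm{const}\sum_{w\in\mathcal W}\|w*f\|_{L_p(I_w)},\qquad f\in L_p(I).\tag{3.2}$$

*In particular, $\mathcal BH$ is a projection onto $\operatorname{Im}\mathcal B$.*

*Proof.* If $m=0$, Proposition 3.1 gives a right inverse of $\mathcal B$. Let $m\ge1$, and choose $Q$ supported in $[0,\lambda_0]$ with $\lambda_0<\lambda\le\ell$. Let $\iota_\kappa$ be the coordinate inclusion with $Q\iota_\kappa=Q_\kappa$. For $\pi_\kappa\ne0$ put

$$V_\kappa=\pi_\kappa\mathrm{Id}-\iota_\kappa E_\kappa .$$

Then $QV_\kappa=0$, so Proposition 3.1 applies to the columns of $V_\kappa$.

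*Sufficiency.* The atoms of $Q^\pm$ at $0$ have right inverses. The method of steps therefore gives a continuous linear extension $f\mapsto\tilde f$ from $L_p(I)$ to $L_{p,\mathrm{loc}}(\mathbb R)$ with

$$Q^-*\tilde f=0\ \text{ on }(t_1,\infty),\qquad Q^+*\tilde f=0\ \text{ on }(-\infty,b).$$

We claim that, for each $w\in M$, the norm of $w*\tilde f$ on any bounded interval is dominated by a sum as in (3.2).

We may assume $\operatorname{ord}w=0$. Write $w=\alpha Q^-$ as in Lemma 2.1. For $\theta>0$ put

$$w_\theta=w-(\alpha|_{[0,\theta)})Q^-\in M .$$

This is supported in $[\theta,\max(\operatorname{len}w,\theta+\lambda_0)]$. If $\operatorname{len}w>\lambda_0$, the choice $\theta=\operatorname{len}w-\lambda_0$ writes $w$ as a sum of elements of $M$ of length at most $\lambda_0$. So we may assume $\operatorname{len}w\le\lambda_0$.

On $I_w$ there is nothing to prove. To its right, at $t=t_1+\theta$, we have $t\in I_{w_\theta}$ and $(w*\tilde f)(t)=(w_\theta*f)(t)$ a.e. Only finitely many $w_\theta$ occur for bounded $\theta$. To the left of $I_w$ we argue in the same way with $Q^+$. This proves the claim.

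Lemma 3.1 now gives

$$\tilde f=\sum_\kappa V_\kappa*(\beta_\kappa*\tilde f)+\sum_\kappa\beta_\kappa\iota_\kappa*(E_\kappa*\tilde f).$$

On $I$, the first sum has the form $\mathcal BHf$ by Proposition 3.1. The second is estimated by the claim. This proves (3.2), and hence closedness.

*Necessity.* Let $\operatorname{Im}\mathcal B$ be closed. Take $b=0$ and fix a vertical strip of finite width. Let $s_0$ be a point of the strip with $\det\hat Q_\kappa(s_0)\ne0$ for some $\kappa$, and let $\zeta\in\operatorname{Ker}\hat Q(s_0)$ be a unit vector. Then $\hat V_\kappa(s_0)\zeta=\hat\pi_\kappa(s_0)\zeta$ and $\hat\pi_\kappa(s_0)\neq0$.

By Proposition 3.1, $e^{s_0t}\zeta=\mathcal Bu$ on $I$ for some $u$. By closedness, $\|u\|$ can be bounded independently of $s_0$ and $\zeta$. Put $f=B*u$ for $t<0$ and $f=e^{s_0t}\zeta$ for $t\ge0$. Then $Q*f$ vanishes for $t<\ell$ and for $t>\lambda_0$, hence everywhere. Laplace transformation and analytic continuation give

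$$\hat Q(s)\Big[\zeta+(s-s_0)\int_{t_0}^0e^{-st}f(t)\,dt\Big]=0,\qquad s\in\mathbb C.$$

Thus $\operatorname{dist}(\zeta,\operatorname{Ker}\hat Q(s))\le\mathrm{const}\,|s-s_0|$ in the strip. Outside a discrete set both kernels have dimension $n-m$, so this bounds all principal angles between them. Consequently

$$|\hat\pi(s)\wedge\hat\pi(s_0)|\le\mathrm{const}\,|s-s_0|\,|\hat\pi(s)|\,|\hat\pi(s_0)|.\tag{3.3}$$

By continuity, (3.3) holds throughout the strip. It also holds with $F(z,\cdot)$, $z\in\mathbb T^\nu$, in place of $\hat\pi$, with the same constant.

Suppose that $F(z^0,\sigma)=0$ with $z^0\in\mathbb T^\nu$ and $\sigma\in\mathbb R$. Since the $\pi_\kappa$ are coprime, the complex zero set of $F$ has dimension at most $\nu-1$. Also $F_\kappa(z^0,\cdot)\not\equiv0$ whenever $\pi_\kappa\ne0$. Near $(z^0,\sigma)$, the projection of the zero set to the $z$-space is therefore a finite map, and its image lies in a proper analytic subset. Such a subset contains no open part of $\mathbb T^\nu$. Hence there are $z^j\to z^0$ in $\mathbb T^\nu$ such that $F(z^j,\cdot)$ has no zero in a fixed disc about $\sigma$.

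Pass to a subsequence along which the same component $\kappa$ of $F(z^j,\sigma)$ has the largest modulus. By Hurwitz's theorem, $F_\kappa(z^j,s_j)=0$ for some $s_j\to\sigma$. The angle between the nonzero vectors $F(z^j,s_j)$ and $F(z^j,\sigma)$ then has sine at least $\binom nm^{-1/2}$. This contradicts (3.3). □

**COROLLARY 3.1.** *Consider* (1) *under the assumptions of § 2.*

(i) *If $\ell<\ell_1$, then $\mathcal A$ is closed and has finite codimension. If $\ell>\ell_1$, its codimension is infinite.*

(ii) *Let $B_0=0$ and $A(t)x=A_0(t)x(t)$ with $A_0$ bounded. For noncritical $\ell$, the space $\mathcal A$ is closed iff* (C1) *holds.*

*Proof.* (i) For $\ell<\ell_1$, the operator $\mathcal B$ is onto. For $\ell>\ell_1$, some nonzero law has $|I_w|>0$, so $\operatorname{Im}\mathcal B$ has infinite codimension. Now use $S=\mathcal B+K$.

(ii) The isomorphism $z\mapsto(z(b),\dot z-A_0z)$ carries $\mathcal A$ onto the range of a finite rank perturbation of $(0,\mathcal B)$. □

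*Remark* 3.1. Without control lags, full attainability requires $r\ge n$ [5, Prop. 4.3]. With them, the obstruction is a bound on the length of the target interval. For example, the single input terms $u(t-jh/(n-1))$, $j=0,\dots,n-1$, one in each equation, give $\ell_1=h/(n-1)$. By Remark 2.1 no single input does better. For $\ell<\ell_1$, approximate attainability implies full attainability, whatever $A$ and $B_0$ may be.

Conditions resembling (C1) occur in the Hautus–Yamamoto criteria for difference equations [4], [9]. Those results concern surjectivity, with a target interval as long as the largest delay. Theorem 3.1 also covers ranges of infinite codimension, and the vector to be tested changes with $\ell$.

## 4. Time-invariant hereditary systems

We now consider the following case of (1):

$$\dot x=\mu*x+B*u+B_0*u.\tag{4.1}$$

Here $\mu$ is any finite matrix measure on $[0,h]$, and $B_0\in L_\infty[0,h]$. Variation of constants gives $\dot x=G*u$ with $G=B+g$. The function $g$ is locally bounded and vanishes for $t<0$, and

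$$\hat G(s)=s\,(s\,\mathrm{Id}-\hat\mu(s))^{-1}(\hat B(s)+\hat B_0(s)).$$

The second condition says that the short laws of $B$ persist in the full system after an integrable correction.

**(C2)$_\lambda$** For every law $w$ of length less than $\lambda$ supported in $[0,\lambda]$, there is a row $\psi\in L_1[0,\lambda]$ with $(\hat w+\hat\psi)\hat G\equiv0$.

**THEOREM 4.1.** *Let $b-t_0>nh$, and let $\ell$ and $\lambda$ be any two points of the same regular interval $\Lambda$. The attainable subspace of* (4.1) *is closed iff* (C1) *and* (C2)$_\lambda$ *hold. In particular, closedness does not depend on $p\in(1,\infty)$, on $t_0<b-nh$, or on $\ell\in\Lambda$.*

*Proof.* By Theorems 1.1 and 3.1, (C1) is necessary, so we assume it. Put $\tau=b-t_0$. Call a pair $(\ell,\tau)\in\Lambda\times(nh,\infty)$ *closed* if $\operatorname{Im}S$ is closed. Under the pairing $(\psi*f)(t_1)$, the adjoint of $S$ is

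$$S^*:L_q[0,\ell]\to L_q[0,\ell+\tau],\qquad S^*\psi=(\psi*G)|_{[0,\ell+\tau]} .$$

*Step* 1. *If a row measure $\psi$ on $[0,\ell]$ satisfies $\psi G=0$ on $(-\infty,\ell+\tau)$, then $\psi G=0$.*

Let $\chi$ be the convolution determinant of $\delta_0'\mathrm{Id}-\mu$. By the adjugate formula, $\chi G$ is supported in $[0,nh]$. Thus $\chi\psi G$ is supported in $[0,\ell+nh]$ and vanishes below $\ell+\tau$. It is therefore zero. Since $\hat\chi\not\equiv0$, we get $\psi G=0$.

It follows that the closure of $\operatorname{Im}S$ does not depend on $\tau$. As $\operatorname{Im}S$ increases with $\tau$, a closed pair remains closed when $\tau$ is increased.

*Step* 2. *If $(\lambda,\tau)$ is closed, then* (C2)$_\lambda$ *holds.*

Given $w$, choose a smooth one-sided approximate identity $\varphi_j$ such that $w*\varphi_j$ is supported in $[0,\lambda]$. Since $wB=0$,

$$S^*(w*\varphi_j)=\varphi_j*w*g\to w*g\quad\text{in }L_q[0,\lambda+\tau].$$

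The range of $S^*$ is closed, so this limit equals $-S^*\psi$ for some $\psi\in L_q[0,\lambda]$. Apply Step 1 to $w+\psi$.

*Step* 3. *If* (C2)$_\lambda$ *holds, every pair $(\ell,\tau)$ with $\ell>\lambda$ is closed.*

Take $H$ and $\mathcal W$ from Theorem 3.1. Replace each $w\in\mathcal W$ by finitely many translates supported in $[0,\lambda]$, including the two extreme ones and spaced less than $\ell-\lambda$ apart. Then (3.2) holds with every $I_w$ replaced by $[b+\lambda,t_1]$.

Let $Y$ be the closure of $\operatorname{Im}S$. For $f\in Y$ we have $w*f=-\psi*f$ on $[b+\lambda,t_1]$, with $\psi$ from (C2)$_\lambda$. Convolution with an integrable function is compact on bounded intervals. By (3.2), $\mathrm{Id}-\mathcal BH$ is compact on $Y$.

Thus $SH:Y\to Y$ is a compact perturbation of the identity. So $\operatorname{Im}S$ has finite codimension in $Y$, and is closed.

*Step* 4. *If $(\ell,\tau)$ is closed, $\varepsilon>0$ and $\ell\pm\varepsilon\in\Lambda$, then $(\ell-\varepsilon,\tau+\varepsilon)$ is closed.*

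Put $I'=I+\varepsilon$ and $J=I\cup I'$. Use controls on $[t_0,t_1+\varepsilon]$, and indicate the target interval by a subscript. By Step 1, $Y=\operatorname{Im}S_I\times\operatorname{Im}S_{I'}$ is a reflexive Banach space. For $y=(f_1,f_2)\in Y$ put $Dy=(f_1-f_2)|_{I\cap I'}$. Then $\operatorname{Im}D=\operatorname{Im}S_{I\cap I'}$, and we must show that this is closed.

Apply Theorem 3.1 on $J$, with laws of length less than $\ell-\varepsilon$. For these laws, $J_w=I_w\cup I'_w$. Let $f$ equal $f_1$ on $I$ and $f_2$ on $J\setminus I$. Then $\|f-f_2\|_{L_p(I')}=\|Dy\|$, and $(S_IHf,S_{I'}Hf)\in\operatorname{Ker}D$. Hence (3.2) gives

$$\operatorname{dist}(y,\operatorname{Ker}D)\le\mathrm{const}\Big[\|Dy\|+\|K_JHf\|+\sum_{w\in\mathcal W}\big(\|w*f_1\|_{L_p(I_w)}+\|w*f_2\|_{L_p(I'_w)}\big)\Big].$$

On $I_w$ we have $w*S_Iu=w*g*u$, and $S_I$ is open onto its range. The same holds for $I'$. So every term after the first is the norm of a compact operator applied to $y$.

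If $\operatorname{Im}D$ were not closed, there would be a bounded sequence $y_j$ at distance $1$ from $\operatorname{Ker}D$, with $Dy_j\to0$. Its weak limit points lie in $\operatorname{Ker}D$. Subtracting one and passing to a subsequence, we may assume $y_j\to0$ weakly. The right side of the estimate then tends to zero, a contradiction.

*Conclusion.* Suppose one pair is closed. Repeating Step 4 gives closed pairs with lengths arbitrarily near $\inf\Lambda$. By Steps 2 and 3, all pairs are then closed, and Step 2 gives (C2)$_\lambda$. Conversely, (C2)$_\lambda$ gives one closed pair by Step 3, and hence all. □

**COROLLARY 4.1.** *Let $b-t_0>nh$. For $\dot x=\mu*x+B_1u$ and any $\ell>0$, the space $\mathcal A$ is closed iff the column space of $(s\,\mathrm{Id}-\hat\mu(s))^{-1}B_1$, over the meromorphic functions, has a basis of rational vectors.*

*Proof.* We may take $B_1=\binom{\mathrm{Id}}0$. The laws are the rows $(0,w_2)$. Thus $\Lambda=(0,\infty)$, and (C1) holds. The column space is the graph of $\Theta=(s\,\mathrm{Id}-\hat\mu_{22})^{-1}\hat\mu_{21}$. Condition (C2)$_\lambda$ asks, for each $a\in[0,\lambda]$, for matrices $\psi_1,\psi_2\in L_1[0,\lambda]$ with

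$$\hat\psi_1+(e^{-as}\mathrm{Id}+\hat\psi_2)\Theta=0 .$$

By the Riemann–Lebesgue lemma, the cases $a=0$ and $a=\lambda$ give $\Theta(s)\to0$ as $|s|\to\infty$ in the closed right and left half-planes respectively. So $\Theta$ is rational.

Conversely, let $\Theta=P/d$ with polynomials $P$ and $d$, where $d$ is monic of degree $N\ge1$. Since $\Theta(+\infty)=0$, we have $\deg P<N$. Choose $\varphi$ supported in $[0,\lambda]$ with $\varphi^{(N)}-\delta_a\in L_1$. Take $\psi_1=-P(\partial_t)\varphi$ and $\psi_2=(d(\partial_t)\varphi-\delta_a)\mathrm{Id}$. □

*Remark* 4.1. For one state lag and no control lag, Kurcyusz and Olbrot [13] gave a criterion in terms of the coefficient matrices. Closedness for delay systems was studied further by Bartosiewicz [2]. We have not been able to compare Corollary 4.1 with that paper, and claim no priority for this special case. We know of no earlier criterion that covers incommensurable control lags and target intervals of arbitrary noncritical length. In general, (C2) is a solvability condition rather than a finite test.

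## 5. Examples and behavior at a critical length

*Example* 5.1. Let $\alpha\in(0,1)$ be irrational, $a_1a_2\ne0$, and

$$\dot x_1(t)=u(t)-a_1u(t-1),\qquad \dot x_2(t)=u(t)-a_2u(t-\alpha).$$

The laws are the multiples of $(\delta_0-a_2\delta_\alpha,\ a_1\delta_1-\delta_0)$, so $\ell_1=1$. By Corollary 3.1, $\mathcal A$ is closed for $\ell<1$. For $\ell>1$ it is closed iff $|a_2|\ne|a_1|^\alpha$. Thus closedness fails for $a_1=1$, $a_2=-1$, although $\hat B(s)$ then has constant rank on $\mathbb C$.

*Example* 5.2. Let $\theta>0$, $b-t_0>2\max(1,\theta)$, and

$$\dot x_1(t)=u(t),\qquad\dot x_2(t)=x_2(t-\theta)+u(t-1).$$

Again $\ell_1=1$, and (C1) holds. We show that for $\ell>1$ the space $\mathcal A$ is closed iff $\theta\le1$.

Fix $\lambda>1$. The laws supported in $[0,\lambda]$ are spanned by the $\delta_a(\delta_1,-\delta_0)$ with $0\le a\le\lambda-1$. If $\theta\le1$, choose $\varphi$ supported in $[0,\lambda-1]$ with $\varphi'-\delta_a\in L_1$. Then $\varphi*(\delta_1',\delta_\theta-\delta_0')$ is the required corrected law. Conversely, (C2)$_\lambda$ with $a=\lambda-1$ forces $\hat G_1/\hat G_2=e^s-e^{(1-\theta)s}/s$ to tend to $0$ as $s\to-\infty$. This means $\theta\le1$.

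With $u(t)$ in place of $u(t-1)$, the space is never closed, by Corollary 4.1. So a control lag can restore closedness as well as destroy it.

Finally, we show that the critical lengths must be excluded. Let $\alpha=(\sqrt5-1)/2$ and $E\in\mathbb R$, and consider

$$\begin{aligned}\dot x_1(t)&=u(t),\qquad \dot x_2(t)=u(t-2),\\ \dot x_3(t)&=2u(t-1-\alpha)+2u(t-1+\alpha)+u(t-\alpha)+u(t-2+\alpha)-Eu(t-1).\end{aligned}\tag{5.1}$$

**PROPOSITION 5.1.** *Let $p=2$ and $b-t_0\ge2$. For $\ell\ne1$, the attainable subspace of* (5.1) *is closed for every $E$. For $\ell=1$, the values of $E$ for which it is not closed form a Cantor set of measure zero.*

*Proof.* First let $I=[0,1]$. Let $c$ be the $1$-periodic function equal to $2$ on $[0,1-\alpha)$ and to $1$ on $[1-\alpha,1)$. With arguments taken modulo $1$, define self-adjoint operators on $L_2[0,1)$ by

$$(\mathcal J_\vartheta v)(t)=e^{\mathrm i\vartheta}c(t)v(t+\alpha)+e^{-\mathrm i\vartheta}c(t-\alpha)v(t-\alpha).$$

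If $u$ vanishes outside $[-1,0)$ and $v=u(\cdot-1)$, then pointwise on $[0,1)$

$$B*u=(0,\,0,\,(\mathcal J_0-E)v).\tag{5.2}$$

The first two components of $\mathcal Bu$ reproduce $u$ on $[0,1]$ and on $[-2,-1]$. Hence $\mathcal A$ is closed iff $\mathcal J_0-E$ has closed range.

Let $J_t$ be the two-sided Jacobi matrix with zero diagonal and off-diagonal entries $c(t+j\alpha)$, $j\in\mathbb Z$. These are the off-diagonal Fibonacci operators. By Damanik and Gorodetski [6, Thms. 1 and 2], they have a common spectrum $\Sigma$ of measure zero and no eigenvalues. Thus $\Sigma$ is a Cantor set.

The substitution $(t,j)\mapsto(t+j\alpha,j)$, followed by Fourier transformation in $j$, carries $\int^\oplus J_t\,dt$ to $\int^\oplus\mathcal J_\vartheta\,d\vartheta$. Conjugation by $e^{2\pi\mathrm it}$ shifts $\vartheta$ by $2\pi\alpha$. By norm continuity, all $\mathcal J_\vartheta$ therefore have the same spectrum, which must be $\Sigma$. Since $\Sigma$ has no isolated points, $\mathcal J_0-E$ has closed range iff $E\notin\Sigma$.

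It remains to find the critical lengths. Let $w$ be a law of length less than $1$, translated into $(-1,0)$. By (5.2), $w_3$ defines a finite combination of point evaluations that annihilates $(\mathcal J_0-E)v$ for every function $v$. If $w_3\neq0$, let $t$ be the last evaluation point along some orbit of the rotation by $\alpha$. Taking for $v$ the indicator of the point $t+\alpha$ gives a contradiction. So $w_3=0$, and then $w_1+\delta_2w_2=0$ forces $w=0$.

Thus $\ell_1\ge1$. For large $\ell$, the vector $\pi$ equals $B$ up to signs and order. It has length $2$ and a component $\pm\delta_0$. Proposition 2.1 gives $\ell_1=\ell_2=1$, and Corollary 3.1 gives closedness for $\ell\neq1$. □

*Remark* 5.1. A Cantor set is not semialgebraic. So at a critical length, closedness cannot in general be decided by finitely many polynomial equations and inequalities in the coefficients. In particular, the rank criterion of [13] has no counterpart valid for all control lags and all lengths.
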